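# Recombination of Complementary Genes Gives Global Convergence to Nash Equilibrium in Zero-Sum Evolutionary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**— We ask whether natural selection can bring populations to a mixed Nash equilibrium. In zero-sum games, replicator dynamics can cycle or be chaotic. Arslan and Shamma obtained local convergence by adding anticipation, and left open its global behavior and its role in nature. We show that recombination supplies anticipation, and that the effect can be global. The setting is the exact continuous-time selection–recombination equation for haploid populations, where a pair of complementary genes decides between two strategies. A player with more strategies is a mixture of reproductively isolated lineages of this kind. Without recombination, the model reduces to replicator dynamics. With any positive recombination rates, play converges to a Nash equilibrium from every interior initial state. This holds in every two-player zero-sum game, and in every contractive game that has a quasi-strict equilibrium. We also classify the non-additive traits on two biallelic loci. Exactly the all-or-none traits give convergence from almost every state, at every recombination rate, in all games of matching pennies type. Further results cover two-strategy potential games and, with genes adapted to the game, a class of general-sum equilibria.

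## I. EVOLUTIONARY GAMES AND SEXUAL REPRODUCTION

Evolutionary game theory seeks to explain equilibrium behavior through selection alone. For mixed equilibria, its basic model falls short. A completely mixed equilibrium of a two-player game is never asymptotically stable under two-population replicator dynamics [10], [16]. Even in a zero-sum game, the trajectories can be chaotic [22].

Arslan and Shamma [4] showed that "derivative action", in which players respond to a short-term forecast, can make such equilibria locally stable. They left two questions. The first is to understand global stability. The second is whether anticipatory dynamics describe any natural evolutionary process. Later work developed the control theoretic side, including passivity [2], [11], higher-order rules that converge in contractive games [1], [12], and local stabilization of general mixed equilibria [25]. In that work, the auxiliary states are part of a designed learning rule.

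A sexual population already has auxiliary states, namely the statistical associations between its genes. Game theoretic studies of sex usually remove them through the weak selection approximation [19], which treats different genes as independent. Each gene then follows a multiplicative weights rule [8], [18]. In this approximation, Piliouras and Schulman [20] proved, under a genericity assumption, that two sexual species with Boolean traits cycle forever in matching pennies (see also [21]). Cycles therefore occur both at recombination rate zero and at recombination rate infinity. Between these extremes, damping has been observed in simulations of a continuous-time host–parasite model [17].

In this paper, we show that for a classical form of gene interaction, the cycles disappear at *every* finite positive recombination rate. The main result (Theorem 1) is global convergence in contractive games with a quasi-strict equilibrium. It allows any strength of selection, any number of strategies, and equilibria that are neither unique nor completely mixed. The genetic system does not depend on the game. No individual forecasts or remembers anything, and there is no mutation. We know of no earlier global convergence theorem of this kind for the exact selection–recombination equation.

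The proof follows the passivity approach of [2], [11]. Its main new ingredient is an explicit storage function that recombination can only decrease. The existence of such a function depends on the trait: for every non-additive two-locus trait that is not all-or-none, convergence fails on an open set in some zero-sum game (Theorem 2).

Section II defines the models. Section III identifies recombination with derivative action, and Section IV gives examples. Section V proves the main result. Section VI classifies two-locus traits. Section VII treats potential and general-sum games, and Section VIII concludes.

## II. MODELS OF EVOLUTION

There are $m\ge1$ players, each an infinite population. Player $i$ has $n_i\ge2$ pure strategies, used with frequencies $x^i$. Their rewards form a vector $F^i(x)\in\mathbb R^{n_i}$, which is a Lipschitz function of $x=(x^1,\dots,x^m)$. A two-player matrix game has $F^1=Ax^2$ and $F^2=Bx^1$, and it is zero-sum if $B=-A^T$. The case $m=1$ is a single population game.

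For weights $c_i>0$, write $\langle x,F\rangle=\sum_i c_i(x^i)^TF^i$. We call the game *contractive* (cf. [15]) if, for some weights,

$$\langle x-x',\,F(x)-F(x')\rangle\le0\quad\text{for all }x,x'.\tag{1}$$

A Nash equilibrium is *quasi-strict* if every pure best reply has positive frequency. Completely mixed equilibria are quasi-strict. Every two-player zero-sum game is contractive and, by strict complementarity [13], has a quasi-strict equilibrium.

*Replicator Dynamics:* An asexual population evolves according to

$$\dot x^i_s=x^i_s\big(F^i_s(x)-(x^i)^TF^i(x)\big).$$

*Complementary Genes:* Consider a player with strategies $0$ and $1$, and let $u=F_1-F_0$. The player is a randomly mating haploid species with two loci. Genotype $g=g_1g_2\in\{00,01,10,11\}$ has frequency $p_g$ and plays strategy $1$ with probability $f(g)$. The standard selection–recombination equation [7] is

$$\dot p_g=u\,(f(g)-\xi)\,p_g-(-1)^{g_1+g_2}\,rD,\tag{2}$$

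where

$$\xi=\sum_g f(g)p_g,\qquad D=p_{11}p_{00}-p_{10}p_{01}.$$

Here $\xi$ is the frequency of strategy $1$, $D$ is the linkage disequilibrium, and $r$ is the recombination rate.

Except in Section VI, we take $f(g)=g_1g_2$. The genes are then *complementary*: both are needed to express strategy $1$. After renaming alleles and strategies, this covers every rule in which one genotype plays one strategy and the other three play the other.

*More Than Two Strategies:* Player $i$ consists of reproductively isolated lineages, one for each pair of its strategies. Lineage $k$ has share $w_k$. It uses complementary genes to decide between its two strategies $k(0)$ and $k(1)$, listed in either order. Its genotype frequencies obey (2) with rate $r_k$ and $u_k=F^i_{k(1)}-F^i_{k(0)}$, and

$$\dot w_k=w_k\big(\xi_kF^i_{k(1)}+(1-\xi_k)F^i_{k(0)}-(x^i)^TF^i\big).\tag{3}$$

A *type* is a pair $(k,\sigma)$ with $\sigma\in\{0,1\}$. The type frequencies are $y_{k1}=w_k\xi_k$ and $y_{k0}=w_k(1-\xi_k)$, and $x^i_s$ is the total frequency of the types with $k(\sigma)=s$. For $n_i=2$ there is a single lineage. If all $r_k=0$, then $x$ obeys replicator dynamics exactly.

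*Several Traits on One Chromosome:* Several two-strategy players may also be traits of the same species, with fitness equal to the sum of their rewards. A genotype is $g\in\{0,1\}^{2d}$, and trait $j$ is $f_j(g)=g_{2j-1}g_{2j}$, with mean $\xi_j$. With single crossovers [5],

$$\dot p(g)=p(g)\sum_{j=1}^d u_j(f_j(g)-\xi_j)+\sum_{l=1}^{2d-1}r_l\big(R_lp(g)-p(g)\big),\tag{4}$$

where $R_lp$ is the product of the marginals of $p$ on loci $1,\dots,l$ and on loci $l+1,\dots,2d$. For $d=1$ this is (2). We regard each trait as a player with one lineage.

By *sexual dynamics* we mean any system assembled from these models, with complementary genes and with all recombination rates positive. A state is *interior* if all genotype frequencies and lineage shares are positive. The logarithmic derivatives of these quantities are bounded below. Interior solutions therefore remain interior, and $|\log p_g(t)|=O(1+t)$.

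## III. RECOMBINATION AS ANTICIPATION

Let $a=p_{11}+p_{10}$ and $b=p_{11}+p_{01}$ be the allele frequencies of a complementary pair. Then $\xi=p_{11}=ab+D$, and (2) becomes

$$\dot a=u\xi(1-a),\qquad \dot b=u\xi(1-b),\tag{5a}$$

$$\dot D=u\xi\big((1-a)(1-b)-D\big)-rD.\tag{5b}$$

Linearize at an interior state with $u=D=0$. Put $V_A=\xi(a+b-2ab)$ and $V_E=\xi(1-a)(1-b)$, evaluated at that state. These are the additive and epistatic variances of the trait. In terms of $v=rD/V_E$, the linearized equations are

$$\dot\xi=V_A\,(u+\gamma\dot v),\qquad \dot v=\lambda(u-v),\qquad\text{with }\ \lambda=r,\quad\gamma=\frac{V_E}{rV_A}.$$

This is the derivative action filter of [4]. Linkage disequilibrium is the filter state, the recombination rate is the bandwidth, and $V_E/(rV_A)$ is the forecast horizon. The underlying genetic fact, that the epistatic part of a response to selection decays under recombination, goes back to Griffing [14].

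The formula also explains the two cycling regimes. The transfer function from $u$ to $\xi$ is

$$\frac{V_A}{s}+\frac{V_E}{s+r},$$

which is a pure integrator both at $r=0$ and at $r=\infty$.

## IV. EXAMPLES

The convergence statements here follow from Theorems 1 and 2 below.

*Chaotic Rock-Paper-Scissors:* Let

$$A=\begin{pmatrix}0.5&-1&1\\1&0.5&-1\\-1&1&0.5\end{pmatrix},\qquad B=-A^T.$$

This is the chaotic example of [22], whose equilibrium was stabilized locally in [4]. Each player has three lineages. At $r=0$ the strategy frequencies follow the trajectories of [22]. At any $r>0$, they converge to $(1/3,1/3,1/3)$ from every interior state.

*Host and Parasite:* Two species play matching pennies, and the strategy of each is the OR, or the parity, of two genes. These are the examples used in [20, Fig. 1] to display periodic orbits at $r=\infty$. At any finite $r>0$, play converges to the equilibrium. It does so from every interior state for OR, and from almost every state for parity.

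*A Single Population:* For standard rock-paper-scissors with $m=1$, the interior nonstationary replicator orbits are periodic. Sexual dynamics converge from every interior state to the uniform strategy, which is not evolutionarily stable.

## V. ANALYSIS: CONDITIONS FOR GLOBAL CONVERGENCE TO NASH EQUILIBRIUM

*Theorem 1:* Suppose the game is contractive and has a quasi-strict Nash equilibrium $x^*$. Under sexual dynamics, from every interior initial state, $x(t)$ converges to a Nash equilibrium with the same support as $x^*$. In particular, play converges to a Nash equilibrium in every two-player zero-sum game.

The proof uses three lemmas. The first reduces a chromosome to its pairs. The second constructs storage functions for a pair, and the third describes a pair whose storage stays bounded. In the lemmas, the inputs $u(t)$ are arbitrary bounded Lipschitz functions of time, as they are in any game. Solutions are interior, and constants may depend on the solution. The symbol $\iota(t)$ denotes a nonnegative function, integrable on $[0,\infty)$, which may change from line to line.

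*Lemma 1:* Under (4), the marginal distribution of each pair satisfies

$$\dot p_g=\big(u(f(g)-\xi)+\epsilon_g(t)\big)p_g-(-1)^{g_1+g_2}rD,\tag{6}$$

where $r$ is the crossover rate inside the pair and $\|\epsilon(t)\|=\max_g|\epsilon_g(t)|$ decays exponentially.

*Proof:* Crossovers outside pair $j$ preserve its marginal. Summing (4) over the other loci gives (6), with

$$\epsilon_g=\sum_{j'\ne j}u_{j'}\big(\mathbb E[f_{j'}\mid \text{pair }j\text{ equals }g]-\xi_{j'}\big).$$

Fix an even $l$. Write a genotype as $(y,z)$, where $y$ lists loci $1,\dots,l$, and view $p$ as a positive matrix. Let

$$\Lambda=\max_{y,y',z,z'}\log\frac{p(y,z)\,p(y',z')}{p(y,z')\,p(y',z)}$$

be its projective diameter, in the sense of Birkhoff [6]. The right derivative of $\Lambda$ is the largest derivative among the maximizing quadruples. Fix one such quadruple, and consider the terms of (4) in turn.

Selection contributes zero, because the growth rate is a function of $y$ plus a function of $z$.

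For $l'<l$, each row of $R_{l'}p$ is a nonnegative combination of rows of $p$. The same is true of $(1-\delta)p+\delta R_{l'}p$ for $0\le\delta\le1$. Such combinations cannot enlarge the range of the ratios $p(\cdot,z)/p(\cdot,z')$. Differentiating at $\delta=0$ shows that crossover $l'$ contributes at most zero. For $l'>l$, use columns instead.

For crossover $l$, put $\phi=R_lp/p$. Since $R_lp(y,z)=\sum_{\tilde y,\tilde z}p(y,\tilde z)p(\tilde y,z)$, we have

$$e^{-\Lambda}\le\phi\le e^{\Lambda}.\tag{7}$$

At the chosen quadruple, $y$ maximizes and $y'$ minimizes $p(\cdot,z)/p(\cdot,z')$. The ratio of the two column sums lies between these extremes. Hence

$$\phi(y,z')=e^{\Lambda_1}\phi(y,z),\qquad \phi(y',z)=e^{\Lambda_2}\phi(y',z'),$$

with $\Lambda_1,\Lambda_2\ge0$ and $\Lambda_1+\Lambda_2=\Lambda$. The contribution of crossover $l$ is therefore

$$-r_l\big[\phi(y,z)(e^{\Lambda_1}-1)+\phi(y',z')(e^{\Lambda_2}-1)\big]\le-r_l\,e^{-\Lambda}\Lambda.$$

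It follows that $\Lambda(t)\le\Lambda(0)\exp(-r_le^{-\Lambda(0)}t)$. Any two pairs $j,j'$ are separated by some even $l$. By (7), the corresponding term of $\epsilon_g$ is at most $|u_{j'}|(e^\Lambda-1)$ in absolute value. ∎

Thus every pair in the model obeys (6), with $\epsilon=0$ for a two-locus lineage. Put $\alpha=p_{10}/p_{00}$ and $\beta=p_{01}/p_{00}$, and define

$$S_0=-\tfrac12\log\big((1-a)(1-b)\big),\qquad S_1=-\log\xi+h(\alpha,\beta),$$

where

$$h(\alpha,\beta)=\int_0^\infty\frac{d\tau}{\big((1+\alpha)e^\tau-1\big)\big((1+\beta)e^\tau-1\big)}.$$

Both functions are smooth and nonnegative on the interior.

*Lemma 2:* Along (6), for $\sigma=0,1$,

$$\dot S_\sigma\le u(\xi-\sigma)-\sigma rD^2+\iota(t).\tag{8}$$

*Proof:* First let $\epsilon=0$. Equation (5a) gives $\dot S_0=u\xi$.

Selection leaves $\alpha$ and $\beta$ unchanged, since the three genotypes involved play the same strategy. Thus

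$$\dot\alpha=\frac{rD}{p_{00}}(1+\alpha),\qquad\dot\beta=\frac{rD}{p_{00}}(1+\beta).\tag{9}$$

Multiplying $1+\alpha$ and $1+\beta$ by a common factor shifts the integration variable in $h$. Consequently,

$$(1+\alpha)h_\alpha+(1+\beta)h_\beta=-\frac1{\alpha\beta}.\tag{10}$$

Together with $\dot\xi=u\xi(1-\xi)-rD$, this yields

$$\dot S_1=u(\xi-1)+\frac{rD}{p_{11}}-\frac{rD\,p_{00}}{p_{10}p_{01}}=u(\xi-1)-\frac{rD^2}{p_{11}p_{10}p_{01}},$$

which implies (8).

Now restore $\epsilon$. It changes $\dot S_0$ by at most $\|\epsilon\|$. Differentiating under the integral and using $\alpha e^\tau\le(1+\alpha)e^\tau-1$ gives $|\alpha h_\alpha|\le h$. Likewise $|\beta h_\beta|\le h$. So $\epsilon$ changes $\dot S_1$ by at most $\|\epsilon\|(1+4S_1)$. Gronwall's inequality gives $S_1=O(1+t)$. Since $\|\epsilon\|$ decays exponentially, both errors are integrable. ∎

*Lemma 3:* Suppose that along a solution of (6), $S_0$ and $S_1$ are bounded and $\int_0^\infty D^2dt<\infty$. Then:

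(a) $u(t)\to0$.

(b) There are functions $\hat S_0,\hat S_1$ on $(0,1)$ with the following property. If $t_n\to\infty$ and $\xi(t_n)\to\zeta$, then $\zeta\in(0,1)$ and $S_\sigma(t_n)\to\hat S_\sigma(\zeta)$.

(c) For each $\zeta\in(0,1)$, the function $L(\zeta,\cdot)=\zeta\hat S_1+(1-\zeta)\hat S_0$ has its unique minimum at $\zeta$.

*Proof:* The bounds on $S_0$ and $S_1$ keep $\xi$, $1-a$ and $1-b$ away from zero. Since $D$ is Lipschitz and square integrable, $D\to0$. By (5b), with its $O(\|\epsilon\|)$ correction, the integral of $u\xi(1-a)(1-b)$ over $[t,t+\delta]$ tends to zero for each fixed $\delta$. The integrand is Lipschitz, so it also tends to zero. This proves (a).

By (5a), the derivative of $\log((1-a)/(1-b))$ is $O(\|\epsilon\|)$, so the ratio has a finite positive limit. Let $\Gamma$ be the curve of interior distributions that have this limiting ratio and have $D=0$. Since $a,b\ge\xi$, every limit point of $p(t)$ is interior and lies on $\Gamma$. Along $\Gamma$, both $a$ and $b$ increase with $\tau=S_0$, and $\xi=ab$ increases strictly from $0$ to $1$. Define $\hat S_\sigma(\zeta)$ as the value of $S_\sigma$ at the point of $\Gamma$ where $\xi=\zeta$. This proves (b).

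On $\Gamma$, the quantities $1+\alpha=1/(1-a)$ and $1+\beta=1/(1-b)$ are proportional to $e^\tau$. By (10),

$$\frac{dS_1}{d\tau}=-\frac{1-a}a-\frac{1-b}b-\frac{(1-a)(1-b)}{ab}=-\frac{1-\xi}{\xi}.$$

Hence $\frac{d}{d\tau}\big(\zeta S_1+(1-\zeta)S_0\big)=(\xi-\zeta)/\xi$, which proves (c). ∎

For a type $(k,\sigma)$ of player $i$, define $Q_{k\sigma}=-\log w_k+S_{k\sigma}\ge0$, where $S_{k\sigma}$ is the function $S_\sigma$ of lineage $k$. Equations (3) and (8) give

$$\dot Q_{k\sigma}\le(x^i)^TF^i-F^i_{k(\sigma)}-\sigma r_kD_k^2+\iota(t),\tag{11}$$

where $r_k$ is the rate inside the pair. Integration shows that, in any game and for every strategy $s$,

$$\sup_{T\ge0}\int_0^T\big(F^i_s-(x^i)^TF^i\big)\,dt<\infty.\tag{12}$$

In other words, the population has bounded regret against every pure strategy. In particular, if $x(t)$ converges, then its limit is a Nash equilibrium.

*Proof of Theorem 1:* Let $\eta$ assign to each player a probability distribution on its types, and let $x_\eta$ be the induced strategy profile. Define

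$$W_\eta=\sum_ic_i\sum_{(k,\sigma)\text{ of player }i}\eta_{k\sigma}Q_{k\sigma}\ \ge0.$$

By (11) and (1),

$$\dot W_\eta\le\langle x-x_\eta,F(x_\eta)\rangle-\sum_ic_i\sum_k\eta_{k1}r_kD_k^2+\iota(t).\tag{13}$$

Call a type *active* if its strategy is in the support of $x^*$. Let $z(t)$ be the sum of the frequencies of all inactive types.

*Step 1: Inactive types vanish and active rewards equalize.* Choose $\eta$ positive on all active types, with $x_\eta=x^*$. Quasi-strictness gives $\langle x-x^*,F(x^*)\rangle\le-\delta z$ for some $\delta>0$. Integrating (13) shows that:

- $z$ is integrable, and being Lipschitz, it tends to zero;
- $Q_{k\sigma}$ is bounded for every active type;
- $D_k$ is square integrable whenever $(k,1)$ is active.

Since $S_1\ge-\log\xi$ and $S_0\ge-\log(1-\xi)$, we have $Q_{k\sigma}\ge-\log y_{k\sigma}$. The frequencies of active types therefore stay away from zero.

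If both types of lineage $k$ are active, then Lemma 3 applies and $u_k\to0$. Every pair of strategies has a lineage. Hence the reward differences within the support of each $x^{i*}$ tend to zero.

If lineage $k$ has exactly one active type $(k,\sigma)$, then $|\xi_k-\sigma|\le z/w_k$ is integrable. By (8), $\dot S_{k\sigma}\le\iota(t)$. Since $S_{k\sigma}\ge0$, it converges.

*Step 2: Each limit point gives a convergent storage function.* Let $\eta$ be any limit point of the type frequencies $y(t)$. It is supported on the active types, and each $F^i(x_\eta)$ is constant on the support of $x^{i*}$. Thus $\langle x-x_\eta,F(x_\eta)\rangle=O(z)$. By (13), $\dot W_\eta\le\iota(t)$, so $W_\eta(t)$ converges.

*Step 3: The limit point is unique.* We use an argument of Opial type. Suppose $y(t_n)\to\eta$ and $y(t_n')\to\eta'$, with $t_n,t'_n\to\infty$. For the lineages that have an active type, let $\omega_k,\omega'_k>0$ be the limiting shares and $\zeta_k,\zeta'_k$ the limiting values of $\xi_k$. The function $W_\eta$ has the same limit along both sequences. By Step 1 and Lemma 3(b), subtracting the two limits gives

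$$0=\sum_ic_i\Big[\sum_k\omega_k\log\frac{\omega_k}{\omega_k'}+\sum_{k\text{ with both types active}}\omega_k\big(L_k(\zeta_k,\zeta_k')-L_k(\zeta_k,\zeta_k)\big)\Big].$$

For each player, the first inner sum is a relative entropy. The terms of the second are nonnegative by Lemma 3(c). So $\omega=\omega'$, and $\zeta_k=\zeta'_k$ when both types are active. When only $(k,\sigma)$ is active, $\zeta_k=\zeta_k'=\sigma$. Hence $\eta=\eta'$.

Thus $x(t)$ converges. The limit has the support of $x^*$ by Step 1, and it is a Nash equilibrium by (12). ∎

## VI. COUNTEREXAMPLES

Not every interaction between two genes gives global convergence. We now determine which ones do.

Let two species follow (2) with general traits $f:\{0,1\}^2\to[0,1]$, normalized to have minimum $0$ and maximum $1$. Write $f_g=f(g)$. A trait is *non-additive* if $f_{11}-f_{10}-f_{01}+f_{00}\ne0$. It is *all-or-none* if its only values are $0$ and $1$. Consider the zero-sum games of matching pennies type,

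$$u^1=\kappa(\xi^2-\theta_2),\qquad u^2=-\kappa(\xi^1-\theta_1),\tag{14}$$

where superscripts index the species and $\kappa>0$. The unique equilibrium is $\theta\in(0,1)^2$.

*Theorem 2:* Suppose both species have non-additive traits.

T1: If both traits are all-or-none, then for every game (14) and all positive recombination rates, $(\xi^1,\xi^2)\to\theta$ from almost every initial state.

T2: If the species share a trait that is not all-or-none, then for some game (14) and some $r>0$, convergence to $\theta$ fails on a nonempty open set of interior states.

*Proof of T1:* Up to renaming, a non-additive all-or-none trait is either complementary or the parity trait, which equals $1$ exactly on $11$ and $00$. For parity, set

$$S_1=-\log|p_{11}-p_{00}|,\qquad S_0=-\log|p_{10}-p_{01}|.$$

We consider interior initial states where these are finite, which excludes a null set. Recombination preserves both differences, so $\dot S_\sigma=u(\xi-\sigma)$.

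In (14), $\sum_iu^i(\xi^i-\theta_i)=0$. Hence $\sum_i\big(\theta_iS_1^i+(1-\theta_i)S_0^i\big)$ is nonincreasing, and all four storage functions are bounded. For a complementary species, the dissipation in Lemma 2 also gives $\int D^2dt<\infty$. Lemma 3 then gives $u\to0$.

For a parity species, put $P=p_{11}p_{00}$ and $P'=p_{10}p_{01}$, and define

$$Y=\Psi(p_{11},p_{00})+\Psi(p_{10},p_{01}),\qquad\Psi(y,z)=\log\frac{(\sqrt y+\sqrt z)^2}{|y-z|}>0.$$

The function $\Psi$ is homogeneous of degree zero, so selection preserves $Y$. Also $\Psi_y+\Psi_z=1/\sqrt{yz}$. Therefore

$$\dot Y=rD\Big(\frac1{\sqrt{P'}}-\frac1{\sqrt P}\Big)=\frac{rD^2}{\sqrt{PP'}\,(\sqrt P+\sqrt{P'})}\ge rD^2.$$

Since $S_0$ and $S_1$ are bounded, so is $Y$. Thus $D$ is square integrable, and $D\to0$.

When $|y-z|$ is bounded away from zero, $\Psi(y,z)\to0$ as $yz\to0$. Hence $Y\ge Y(0)>0$ keeps $\max(P,P')$ away from zero. Since $P-P'=D\to0$, both products stay away from zero. Finally,

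$$\dot D=2u\big((1-\xi)P+\xi P'\big)-rD,$$

and $u\to0$ follows as in Lemma 3. So $u^1,u^2\to0$, which proves T1.

*Proof of T2:* The effects of the second locus on the two backgrounds are $\Delta_0=f_{01}-f_{00}$ and $\Delta_1=f_{11}-f_{10}$. They differ, by non-additivity. The effects of the first locus are defined in the same way.

*Case 1: At some locus, both effects have the same strict sign.* After renaming, $\Delta_0>\Delta_1>0$. Take $\theta_1=\theta_2=(f_{00}+f_{01})/2$ and any $\kappa,r>0$.

The face where $p_{10}=p_{11}=0$ in both species is invariant. On it, $\dot b=\Delta_0ub(1-b)$ for each species. This is replicator dynamics for matching pennies, and the interior nonstationary orbits are closed level curves of $H=\prod_ib^i(1-b^i)$. Fix one. Both $u$ and $ub$ have mean zero along it, since they are multiples of the derivatives of $\log(b/(1-b))$ and $\log(1-b)$.

For either species, put $z_1=p_{11}/b$ and $z_0=p_{10}/(1-b)$. The linearization transverse to the face is

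$$\begin{aligned}\dot z_1&=u(f_{11}-f_{01})z_1-r(1-b)(z_1-z_0),\\ \dot z_0&=u(f_{10}-f_{00})z_0+rb(z_1-z_0).\end{aligned}$$

Let $q=\Delta_0/(\Delta_0-\Delta_1)>1$. For a positive solution, $Z=bz_1^q+(1-b)z_0^q$ satisfies

$$\dot Z=u\big(q(f_{10}-f_{00})-\Delta_0b\big)Z-qr\,b(1-b)(z_1-z_0)(z_1^{q-1}-z_0^{q-1}).$$

The coefficient of $Z$ has mean zero. Moreover, $z_1\equiv z_0$ is impossible over a full period, because $f$ is non-additive and $u\not\equiv0$. So $Z$ strictly decreases over a period. The monodromy matrix has positive entries. Applying this conclusion to its Perron eigenvector shows that its spectral radius is less than one.

On a section transverse to the cycle, use coordinates $(H,v)$, where $v$ lists the four rare genotype frequencies. The return map fixes the points with $v=0$. In a suitable norm, and near the cycle, it satisfies

$$|v^+|\le\varrho|v|,\qquad|H^+-H|\le C|v|,\qquad\varrho<1.\tag{15}$$

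Summing a geometric series shows that all sufficiently close orbits remain near the cycle forever. They do not converge to $\theta$.

*Case 2: Neither locus has this property.* After renaming alleles, $f_{11}-f_{10}-f_{01}+f_{00}>0$, and then $\min(f_{11},f_{00})\ge\max(f_{10},f_{01})$. Some value of $f$ lies in $(0,1)$. We may exchange the names of the strategies in both species, which preserves the form of (14), and rename alleles and loci. We can thus assume

$$0=f_{01}\le f_{10}\le f_{00}<f_{11}=1,\qquad f_{00}>0.$$

Take $\theta_1\in(f_{00},1)$, any $\theta_2\in(0,1)$, and $r\ge\kappa$. Consider the rest point where species 1 is fixed at $00$ and species 2 at $11$. There, $0<u^1,u^2<\kappa$. The eigenvalues of the linearization are

$$u^1(f_{10}-f_{00}),\quad-u^1f_{00},\quad u^1(1-f_{00})-r,\quad u^2(f_{10}-1),\quad-u^2,\quad u^2(f_{00}-1)-r.$$

If $f_{10}<f_{00}$, the point is a sink. If $f_{10}=f_{00}$, the single zero eigenvalue belongs to a line of rest points, parametrized by $p_{10}$ in species 1. The time-one map then satisfies (15), with this parameter as $H$ and the other five rare frequencies as $v$. In both cases, nearby orbits remain near $(\xi^1,\xi^2)=(f_{00},1)\ne\theta$. ∎

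## VII. POTENTIAL AND GENERAL-SUM GAMES

We return to complementary genes. In other genetic models, recombination can create cycles even when fitnesses are constant [3]. It is therefore natural to ask whether convergence in zero-sum games comes at the expense of convergence in potential games. For two-strategy players, it does not.

*Theorem 3:* Suppose every player has two strategies, and $c_ju_j=\partial\Phi/\partial\xi_j$ for positive weights $c_j$ and a $C^1$ function $\Phi$. Under sexual dynamics, from every interior state, every limit point of $x(t)$ is a rest point of replicator dynamics. If there are finitely many such rest points, then $x(t)$ converges to a Nash equilibrium.

*Proof:* Consider one pair, first with $\epsilon=0$. Define

$$\mu=\frac1{1+\alpha+\beta},\qquad\rho=\alpha\beta\mu^2,\qquad\psi(z)=\mu-\rho\,\frac{1-z}z.$$

The function $\psi$ is increasing and vanishes at $\xi_0=\rho/(\mu+\rho)$. We have

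$$D=\xi(1-\xi)\psi(\xi)=(1-\xi)(\mu+\rho)(\xi-\xi_0).$$

Since $\mu+\rho\le1$, it follows that $D$ has the sign of $\xi-\xi_0$ and that $|D|\le|\xi-\xi_0|$. Set

$$E=r\int_{\xi_0}^{\xi}\psi(z)\,dz=r\big[(\mu+\rho)\xi-\rho-\rho\log(\xi/\xi_0)\big]\ \ge0.$$

With $\delta=rD/p_{00}$, equation (9) gives

$$\dot\mu=-\delta\mu(1+\mu),\qquad\dot\rho=\delta\rho\,(1/\alpha+1/\beta-2\mu).$$

The last factor is positive. Hence $\partial_t\psi(z)=-\delta\chi(z)$ for a function $\chi\ge\mu$ on $(0,1)$. Also $|\delta|\mu=r|D|/(1-\xi)\ge r|D|$. Write $\nu=u\xi(1-\xi)-rD$, which equals $\dot\xi$ when $\epsilon=0$. Then

$$\dot E=r\psi(\xi)\nu-r\delta\int_{\xi_0}^\xi\chi(z)\,dz\le u\nu-\frac{\nu^2}{\xi(1-\xi)}-r^2D^2.$$

By the explicit formula for $E$, restoring $\epsilon$ changes $\dot E$ by $O\big(\|\epsilon\|(1+\max_g|\log p_g|)\big)$, which is integrable. It changes $\dot\xi$ by $O(\|\epsilon\|)$. Summing over the pairs,

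$$\frac d{dt}\Big(\Phi-\sum_jc_jE_j\Big)\ge\sum_jc_j\big(\nu_j^2+r_j^2D_j^2\big)-\iota(t).$$

The function on the left is bounded above. So the Lipschitz functions $\nu_j$ and $D_j$ are square integrable and tend to zero. Hence $u_j\xi_j(1-\xi_j)\to0$, which is the first claim. The limit set of $x(t)$ is connected, so it is a single point if the rest points are finite in number. That point is a Nash equilibrium by (12). ∎

A generic $2\times2$ game is, after weighting, either contractive or a potential game. Theorems 1 and 3 therefore show that *the same pair of complementary genes leads to Nash equilibrium from every interior state in almost every $2\times2$ game*.

The freedom to weight each trait separately in (1) also reaches larger general-sum games. Let $x^*$ be an equilibrium of a two-player matrix game, with both supports of size $d+1\ge2$. Let the columns of $N_i$ be an orthonormal basis for the vectors that sum to zero and vanish outside the support of $x^{i*}$. Put $\hat A=N_1^TAN_2$ and $\hat B=N_2^TBN_1$.

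Let each player be one randomly mating species with $d$ complementary pairs. An individual of species $i$ with trait vector $f\in\{0,1\}^d$ plays

$$x^{i*}+N_iU_i\big(f-\tfrac12\mathbf 1\big).\tag{16}$$

Fitness is additive over traits, so the species obeys (4). Invertibility of the $d\times d$ matrix $U_i$ means that there is heritable variation in every direction within the support.

*Theorem 4:* Suppose $\det(-\hat A\hat B)>0$ and $\hat B^T$ is not a positive multiple of $\hat A$. Then there are invertible $U_1,U_2$ such that the vectors (16) are mixed strategies and the following holds. For all positive crossover rates and every interior initial state, the mean strategies converge to $x^*$.

*Proof:* The matrix $M=-\hat B^T\hat A^{-1}$ has positive determinant and is not a negative scalar matrix. Sourour's theorem [24] states that a nonscalar invertible matrix over a field is a product of two matrices with any prescribed eigenvalues in that field, provided the product of all these eigenvalues equals its determinant. Prescribing distinct positive eigenvalues gives $M=M_1M_2$, where both factors are real and diagonalizable with positive spectrum. If $M$ is a positive scalar matrix, take $M_1=M$ and $M_2=I$.

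Write

$$M_1=U_1^{-T}C_1U_1^T,\qquad\hat A^{-1}M_2\hat A=U_2C_2^{-1}U_2^{-1},$$

with $C_1,C_2$ positive diagonal. Scale each $U_i$ so that the vectors (16) lie in the simplex. The identity $-\hat B^T=M_1M_2\hat A$ becomes

$$C_1U_1^T\hat AU_2+U_1^T\hat B^TU_2C_2=0.\tag{17}$$

The vectors of inputs in (4) are

$$u^1=U_1^T\hat AU_2\big(\xi^2-\tfrac12\mathbf1\big),\qquad u^2=U_2^T\hat BU_1\big(\xi^1-\tfrac12\mathbf1\big).$$

By (17), this game among $2d$ traits satisfies (1) with equality, with the diagonal entries of $C_1$ and $C_2$ as weights. Its only completely mixed equilibrium is $\xi^1=\xi^2=\frac12\mathbf1$. Theorem 1 gives convergence to this point, where the mean strategies equal $x^*$. ∎

For a regular equilibrium, the determinant condition says that the index [23] is $+1$. The second condition excludes games that are rescaled identical interest games on the support. Shapley's cycling example, with $A=I_3$ and $B$ a cyclic permutation matrix, meets both conditions.

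The index is known to govern local stabilizability by myopic adjustment dynamics in generic symmetric games [9]. Theorem 4 concerns ordinary selection and recombination, and it is global in the genotype frequencies. Unlike Theorem 1, however, it adapts the genes to the game, and it confines the available strategies to a parallelepiped around $x^*$.

## VIII. CONCLUDING REMARKS

Recombination between complementary genes implements the derivative action of [4] in a nonlinear form that can be analyzed globally. The resulting populations have bounded regret in every game. From interior states, they converge to Nash equilibrium in contractive games with a quasi-strict equilibrium. For these genes, the zero-sum cycles of the asexual model and of the weak selection model belong only to the limiting cases $r=0$ and $r=\infty$.

The results assume infinite haploid populations, continuous time, and single crossovers. For more than two pure strategies, the game-independent model uses reproductively isolated lineages. We have not determined whether quasi-strictness can be dropped from Theorem 1. The classification of traits in which three or more loci interact also remains open.
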